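# Metric regularity and stable well-posedness without D-hypomonotonicity: two sharp exponents in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar x$ be a local minimizer of a prox-regular, subdifferentially continuous function $f$, and let $\partial f$ be metrically regular at $(\bar x,0)$ with respect to a continuous admissible function. We ask whether $f$ must be stably well-posed at $\bar x$. The answer is negative on $\mathbb R^n$ for every $n\ge2$, even for $C^{1,1}$ functions with a Hölder metrically regular gradient. On $\mathbb R^2$ it is positive if a tilt $u$ moves the stationary set by $O(\|u\|^{1/q})$ for some $q<4$. It is also positive on $\mathbb R^2$ if $\partial f$ is metrically regular of order $q<(5+\sqrt{17})/2$ and the stationary set has upper box dimension at most one. Both exponents are sharp.

*Key words and phrases.* Stable well-posedness, metric regularity, prox-regularity, open mapping.

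## 1. Introduction

An error in the gradient of an objective $f:\mathbb R^n\to\overline{\mathbb R}$ can be modelled by the tilted function $f_u:=f-\langle u,\cdot\rangle$, whose stationary set is
$$S(u):=(\partial f)^{-1}(u).$$
Metric regularity of $\partial f$ says that stationary points persist as $u$ varies. Tilt stability, introduced by Poliquin and Rockafellar [11], asks for a locally unique minimizer that is Lipschitz in $u$. At a local minimizer of a prox-regular, subdifferentially continuous function, tilt stability is equivalent to *strong* metric regularity of $\partial f$ [3]. Drusvyatskiy, Mordukhovich and Nghia [4, Conjecture 4.7] conjectured that the word "strong" can be omitted. Ouyang and Milzarek [10] recently proved this for definable functions.

Zheng and Zhu [13] replaced the linear rate by an *admissible* function, that is, a nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. In their terminology, $f$ has *stable local well-posedness at $\bar x$ with respect to $\varphi$* ($\varphi$-SLWP) if there are $r,\delta,\tau,\kappa>0$ and $\Theta:B(0,\delta)\to B(\bar x,r)$ with $\Theta(0)=\bar x$ and
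$$\varphi(\kappa\|x-\Theta(u)\|)\le\tau\big(f_u(x)-f_u(\Theta(u))\big)\qquad\forall (x,u)\in B(\bar x,r)\times B(0,\delta).\tag{1.1}$$
Zheng, Zhu and Ng derived (1.1) from metric regularity by means of an extra assumption, called $\xi$-D-hypomonotonicity. At a local minimizer their result reads as follows.

**Theorem 1.1** ([14, Proposition 3.4]). *Let $\varphi$ be strictly convex and admissible, let $\bar x$ be a local minimizer of a proper lower semicontinuous $f$, and let $\partial f$ be metrically $\varphi'_+$-regular at $(\bar x,0)$. Suppose that, for some increasing $\xi$ with $\xi(0+)=0$,*
$$\langle v-u,y-x\rangle\ge-\xi(\|v-u\|)\|v-u\|\tag{1.2}$$
*for all $(x,u),(y,v)\in\operatorname{gph}\partial f$ near $(\bar x,0)$. Then $f$ has $\varphi$-SLWP at $\bar x$.*

In this paper we ask how far the rate of regularity can deteriorate before an assumption such as (1.2) is needed. For prox-regular, subdifferentially continuous functions of two variables, two exponents appear:
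$$4\qquad\text{and}\qquad q_*:=\frac{5+\sqrt{17}}2=4.56\ldots$$
At a local minimizer, metric regularity with an arbitrary continuous admissible rate implies stable well-posedness if $S(u)$ and $S(0)$ are locally within $O(\|u\|^{1/q})$ of each other for some $q<4$. In particular, metric regularity of any order $q<4$ suffices. If $S(0)$ has upper box dimension at most one, every order $q<q_*$ suffices (Theorem 3.6). Neither definability of $f$ nor isolation of $\bar x$ is assumed. The functions
$$|t|^p\big(3+e^x\cos|t|^{-\beta}\big)$$
show that the first statement fails at $q=4$ and the last at $q=q_*$ (Proposition 3.7). Thus (1.2) cannot be deleted from Theorem 1.1, and the conjecture of [4] does not extend to all Hölder rates in any dimension $n\ge2$.

The main step is to show that a fibre of an open gradient mapping is discrete. The closest earlier results concern nonlinear quotients. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2, Proposition 4.3] proved that continuous co-Lipschitz self-maps of the plane have discrete fibres. Together with a theorem of Ball [1], this essentially accounts for the case of order $q=1$. Nonlinear rates are treated in [7] for maps of the *whole* plane, whereas our hypotheses are local. Opening a collapsed set by infinite winding is also an idea from this literature, used there for maps that need not be gradients. We integrate Jacobians by parts as in the theory of finite distortion [6], but have no distortion bound or sign condition. The use of Ball's theorem to propagate convexity follows Šverák (see [5]).

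## 2. Preliminaries

Throughout, $f:\mathbb R^n\to\overline{\mathbb R}$ is proper and lower semicontinuous, and $0\in\partial f(\bar x)$. We write $B(x,r)$ for open balls and $|A|$ for Lebesgue measure.

The function $f$ is *subdifferentially continuous* at $(\bar x,0)$ if $f(x)\to f(\bar x)$ as $(x,u)\to(\bar x,0)$ in $\operatorname{gph}\partial f$. Such a function is *prox-regular* there if, for some $c>0$,
$$f(y)\ge f(x)+\langle u,y-x\rangle-c\|y-x\|^2$$
for all $y$ near $\bar x$ and all $(x,u)\in\operatorname{gph}\partial f$ near $(\bar x,0)$. Here $\partial f$ may be the limiting or the Clarke–Rockafellar subdifferential. In the latter case the inequality makes the two graphs agree near $(\bar x,0)$.

For an admissible $\psi$, the mapping $\partial f$ is *metrically $\psi$-regular* at $(\bar x,0)$ if, for some $\kappa,\tau>0$,
$$\psi\big(\kappa\, d(x,S(v))\big)\le\tau\, d(v,\partial f(x))\qquad\text{for all $(x,v)$ near $(\bar x,0)$}.\tag{2.1}$$
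It is *strongly* metrically $\psi$-regular if, in addition, there is $r>0$ such that $S(v)\cap B(\bar x,r)$ is a singleton for all small $v$. When $\psi(t)=t^q$ with $q\ge1$, we speak of *metric $q$-regularity*.

**Definition 2.1.** Let $q\ge1$. The stationary set is *$q$-stable* at $\bar x$ if there are $L,r>0$ such that
$$d(x,S(v))\le L(\|u\|+\|v\|)^{1/q}\qquad\forall u,v\in B(0,r),\ x\in S(u)\cap B(\bar x,r).$$

Metric $q$-regularity gives this inequality with $\|u-v\|$ in place of $\|u\|+\|v\|$, so it implies $q$-stability.

We use the following known results.

**Lemma 2.2** ([13]; see [14, Lemma 2.1]). *Let $\varphi$ be convex and admissible. If $\bar x$ is a local minimizer of $f$ and $\partial f$ is strongly metrically $\varphi'_+$-regular at $(\bar x,0)$, then $f$ has $\varphi$-SLWP at $\bar x$.*

**Lemma 2.3** ([12, Proposition 13.37]). *Let $f$ be prox-regular and subdifferentially continuous at $(\bar x,0)$. For $r>0$ and sufficiently small $\sigma>0$, the envelope*
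$$g(z):=\min_{\|x-\bar x\|\le r}\Big(f(x)+\frac{\|x-z\|^2}{2\sigma}\Big)$$
*is $C^{1,1}$ near $\bar x$, and $g(\bar x)=f(\bar x)$. For $(x,u)$ near $(\bar x,0)$, one has $u\in\partial f(x)$ if and only if $u=\nabla g(x+\sigma u)$.*

**Lemma 2.4.**

(i) (Ntalampekos [9]) *Let $h$ be a Lipschitz real function on a planar domain. Suppose that its maximum and minimum over the closure of each relatively compact open subset are attained on the boundary of that subset. Then almost every level set of $h$ is an embedded one-dimensional topological manifold.*

(ii) (Stoïlow; see [8]) *A continuous open map from a planar domain into $\mathbb R^2$ with discrete fibres is locally injective outside a closed discrete subset.*

(iii) (Ball [1]) *A $C^1$ function on an open convex set is strictly convex if its gradient is locally injective and it has a locally supporting affine minorant at some point.*

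## 3. Main results

Up to and including Proposition 3.5, $g$ is defined near the closure of the unit disc $D\subset\mathbb R^2$, and its gradient $F=(F_1,F_2)$ is **1-Lipschitz and open**. For $0<a<1$ put
$$D_a:=B(0,a),\qquad J:=\det\nabla^2g,\qquad Z_\rho:=\{z\in D:\|F(z)\|\le\rho\}.$$
Let $Y(\rho,a)$ be the closed $\sqrt\rho$-neighbourhood of $Z_\rho\cap D_a$, and let $N(u,U)$ be the cardinality of $U\cap F^{-1}(u)$. By the area formula,
$$m(\rho,a):=\rho^{-2}\int_{Z_\rho\cap D_a}|J|=\rho^{-2}\int_{B(0,\rho)}N(u,D_a)\,du .$$
Our aim is to bound this mean number of stationary points in terms of $|Y(\rho,a)|$. We estimate the positive part of $J$ and the signed integral of $J$ separately.

Let $E$ be the set of points of $D$ that are not isolated in their fibres. A horizontal or vertical line $\ell$ is called *good* if $D\cap F^{-1}(\ell)$ is an embedded one-dimensional manifold, possibly empty. Since $F_1$ and $F_2$ are open, Lemma 2.4(i) shows that almost every line of either family is good.

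**Lemma 3.1.**

(i) *Both coordinate projections of $F(E)$ are null sets.*

(ii) *Let $U$ be open with $\overline U\subset D$, and let $V$ be an open square with sides parallel to the axes that misses $F(\partial U)$. There is an integer $k$ such that $N(u,U)\le k$ on $V$, with equality at points of good lines.*

(iii) *If $\{z\}$ is a component of $D\cap F^{-1}(F(z))$, then a neighbourhood of $z$ misses $E$. In particular, $E$ is closed in $D$.*

*Proof.* For a good line $\ell$, the map $F:D\cap F^{-1}(\ell)\to\ell$ is open. It is therefore strictly monotone on every open arc, and so is a local homeomorphism. Hence $F(E)$ misses $\ell$, which gives (i).

In (ii), the local homeomorphism $F:U\cap F^{-1}(V\cap\ell)\to V\cap\ell$ is proper. Thus $N(\cdot,U)$ is finite and constant on $V\cap\ell$. Horizontal and vertical lines meeting $V$ cross in $V$, so the constant $k$ is the same for all good lines. Since $F$ is open, $N(\cdot,U)$ is lower semicontinuous, and it is at most $k$ throughout $V$.

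In (iii), the fibre is locally compact, so $z$ has a compact, relatively open neighbourhood in it. There is therefore an open $U\ni z$ with $\overline U\subset D$ and $F(z)\notin F(\partial U)$. Apply (ii) with a small square $V\ni F(z)$. The open set $U\cap F^{-1}(V)$ misses $E$. ∎

Call a component $G$ of $D\setminus E$ *definite* if $J>0$ on a subset of $G$ of positive measure. By Lemma 3.1(i) and the area formula, $J=0$ a.e. on $E$. Thus $J\le0$ a.e. outside the definite components.

**Lemma 3.2.** *Let $G$ be a definite component.*

(i) *If $\nabla^2g$ is positive (negative) definite on a subset of $G$ of positive measure, then it is positive (negative) semidefinite a.e. on $G$.*

(ii) *There is a convex or concave function $g_G$ on $D$ whose gradient $F_G$ is 1-Lipschitz, equals $F$ on $D\cap\overline G$, and is constant on each component of $D\setminus G$.*

(iii) *$F$ is injective on $G$, and $\overline G$ meets $\partial D$.*

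(iv) *Distinct definite components have disjoint convex hulls.*

*Proof.* Replacing $g$ by $-g$ if necessary, we consider the positive case.

(i) By Lemma 2.4(ii), $F$ is locally injective on a connected open set $G_0\subset G$ with $G\setminus G_0$ discrete. At some point of $G_0$ the Hessian is positive definite. By Lemma 2.4(iii), $g$ is strictly convex on a disc about that point. The same lemma carries strict convexity along chains of overlapping discs in $G_0$.

(ii) Let $K$ be a component of $D\setminus G$. Then $D\setminus K$ is connected, so $D\cap\partial K$ is connected by the unicoherence of the disc. This set lies in $D\cap\partial G\subset E$. By Lemma 3.1(i), $F$ takes a single value $y_K$ on it.

Put $F_G:=F$ on $G$ and $F_G:=y_K$ on each $K$. A segment with exactly one endpoint in $K$ meets $\partial K$, and it follows that $F_G$ is 1-Lipschitz. Each coordinate of $F_G$ maps $D\setminus G$ into a null set, so the derivative of $F_G$ vanishes a.e. there. This derivative is therefore symmetric and positive semidefinite a.e. in $D$. Hence $F_G$ is the gradient of a convex function.

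(iii) The fibres of $F_G$ are convex. A point of $G$ is isolated in its fibre, which is thus a singleton. This proves injectivity. It also shows that each $K$ is a whole fibre of $F_G$, and hence convex. If $\overline G$ missed $\partial D$, some $K$ would contain an annulus adjacent to $\partial D$. Convexity would give $K=D$, which is impossible.

(iv) Let $G'\ne G$ be definite. Let $K\supset G'$ and $K'\supset G$ be components of $D\setminus G$ and $D\setminus G'$, respectively. The connected set $D\setminus K$ contains $G$ and misses $G'$, so $K\cup K'=D$. The closed sets $A:=\overline K\cap\partial D$ and $A':=\overline{K'}\cap\partial D$ therefore cover $\partial D$. Neither equals $\partial D$, because $K$ and $K'$ are convex, relatively closed, proper subsets of $D$.

Since $G$ is connected and misses $\operatorname{co}A$, it lies in the open circular segment cut off by one component of $\partial D\setminus A$. Likewise, $G'$ lies in the segment cut off by a component of $\partial D\setminus A'$. These two arcs are disjoint, so the segments are disjoint convex sets. ∎

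We now consider the following hypothesis, in which $b>0$:
$$|Y(\rho,a)|=O(\rho^{1/2-b})\quad\text{as }\rho\downarrow0,\ \text{for every }a<1.\tag{3.1}$$

**Lemma 3.3.** *Under (3.1), $\rho^{-2}\int_{Z_\rho\cap D_a}J^+=O(\rho^{-b})$ for every $a<1$.*

*Proof.* Fix $a'\in(a,1)$ and put $\delta:=(a'-a)/4$. By injectivity, a definite component $G$ contributes $\rho^{-2}|F(G\cap D_a)\cap B(0,\rho)|\le\pi$. Let $w$ be the minimal width of $\operatorname{co}G$. The hulls are disjoint and have area at least $w^2/2$, so the components with $w>\delta/2$ contribute $O(1)$.

Suppose that $w\le\delta/2$ and that $z\in G\cap Z_\rho\cap D_a$. Choose orthonormal coordinates $(s,t)$ centred at $z$ in which $G\subset\{|t|<w\}$. The map $F_G$ is constant on each of $D\cap\{t\le-w\}$ and $D\cap\{t\ge w\}$. We may assume that $g_G$ is convex. Subtract from it the affine function with which it agrees on the first of these sets, and call the result $h$.

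Then $0\le h\le2w^2$ on $D_{a+3\delta}\cap\{|t|\le w\}$, and convexity gives
$$|\partial_sh|\le2w^2/\delta\qquad\text{on }D_{a+2\delta}\cap\{|t|\le w\}.\tag{3.2}$$
Hence $F(G\cap D_a)$ lies in a strip of width $4w^2/\delta$, and $G$ contributes at most $C\min\{1,w^2/\rho\}$.

Next we count these components. Since $G$ is connected and approaches $\partial D$, we may assume that it meets $I_s:=\{s\}\times[-w,w]$ for every $s\in[0,\delta]$. The function $\partial_tg_G$ is nondecreasing on $I_s$, and its endpoint values do not depend on $s$. It therefore equals $\partial_tg_G(z)$ at some $z_s\in I_s$. By (3.2),
$$\|F_G(z_s)\|\le\rho_w:=\rho+4w^2/\delta.$$
If $z_s$ lies in a component $K$ of $D\setminus G$, then $I_s$ meets $\partial K$, where $F=F_G(z_s)$. In either case $I_s$ meets $Z_{\rho_w}\cap D_{a'}$. As $2w\le\sqrt{\rho_w}$, we obtain $I_s\subset Y(\rho_w,a')$.

The length of the vertical section of $\operatorname{co}G$ is a concave function of $s$ on an interval of length at most $2$. Its supremum is at least $w$, because $\operatorname{co}G-\operatorname{co}G\supset B(0,w)$. Its integral over $[0,\delta]$ is thus at least $w\delta^2/8$. By Lemma 3.2(iv) and (3.1), the number of components under consideration with $w\in(\tau/2,\tau]$ is at most $C\tau^{-1}(\rho+\tau^2)^{1/2-b}$. Summing over dyadic $\tau\le1$, their total contribution is at most
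$$C\sum_{\tau\le\sqrt\rho}\tau\rho^{-1/2-b}+C\sum_{\tau>\sqrt\rho}\tau^{-2b}=O(\rho^{-b}).\qquad∎$$

The signed integral is controlled by a cancellation peculiar to gradients. Along a level curve of $F_2$, the integral of $F_1\,dx$ depends only on the endpoints. Two such curves with nearby endpoints can therefore be compared, however they behave in between.

**Lemma 3.4.** *Let $B\subset D_a$ be a closed disc of radius $r$, let $0<\rho\le r$, and let $e$ be a unit vector. Let $H:\mathbb R^2\to\mathbb R$ be $\rho^{-1}$-Lipschitz and vanish outside $B(0,\rho)$. Then, with an absolute constant $C$,*
$$\Big|\int_BH(F)\,\partial_e^2g\Big|\le C\sqrt{r\rho}\;\mathcal H^1\big(\partial B\cap Y(6\rho,a)\big)+Cr\int_{B\cap\{|\langle F,e\rangle|\le2\rho\}}\frac{|J|}{\rho+\|F\|}.$$

*Proof.* Rotate so that $e=(0,1)$, and write $z=(x,t)$. Put $\lambda:=\sqrt{r\rho}$, so that $\rho\le\lambda\le r$. Partition $\partial B$ into half-open arcs of length between $\lambda/2$ and $\lambda$. Call an arc *active* if $\|F\|\le5\rho$ somewhere on it, and let $\nu$ be the number of active arcs. For smooth $g$, and without using openness, we shall prove that
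$$\Big|\int_BH(F)\,\partial_tF_2\Big|\le Cr\rho\nu+Cr\int_{B\cap\{|F_2|\le\rho\}}\frac{|J|}{\rho+\|F\|}.\tag{3.3}$$
This suffices. Indeed, the mollifications of $g$ converge in $C^1$, and their Hessians converge boundedly a.e. Their active arcs eventually meet $Z_{6\rho}$, and hence lie in $Y(6\rho,a)$.

*Step 1: level curves.* For almost every $c\in[-\rho,\rho]$, the set $B\cap\{F_2=c\}$ consists of finitely many disjoint smooth loops and *chords*, by which we mean arcs ending transversally on $\partial B$. Orient them by $(\partial_tF_2,-\partial_xF_2)$. Initial and terminal points then alternate along $\partial B$. Put
$$h(s):=H(s,c),\qquad\omega(\gamma):=\int_\gamma\frac{|dF_1|}{\rho+|F_1|}.$$
By the coarea formula, (3.3) follows on integrating in $c$ the estimate
$$\Big|\sum_\gamma\int_\gamma h(F_1)\,dx\Big|\le Cr\Big(\nu+\sum_\gamma\omega(\gamma)\Big).\tag{3.4}$$

*Step 2: moving the endpoints.* We have $|h|\le1$, and the variation of $\tilde h:=h\circ F_1$ along $\gamma$ is at most $2\omega(\gamma)$. Integration by parts shows that a loop contributes $O(r\omega(\gamma))$.

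For each arc $I$ of the partition, fix the abscissa $x_I$ of one of its points. A chord from $P\in I$ to $Q\in I'$ contributes
$$\tilde h(P)(x_{I'}-x_I)+\tilde h(Q)(x(Q)-x_{I'})-\tilde h(P)(x(P)-x_I)+O(r\omega(\gamma)).\tag{3.5}$$
In the first term, $\tilde h(P)$ may be replaced by $\tilde h(Q)$ with an error of the same order.

Collect the second and third terms over all endpoints in a given arc $I$. They vanish unless $I$ is active. They form an alternating sum of values of $(x-x_I)\tilde h$, a function that on $I$ is bounded by $\lambda$ and has Lipschitz constant at most $1+\lambda/\rho$. This sum is at most $2\lambda+\lambda^2/\rho\le3r$ in absolute value. It remains to estimate the first terms of (3.5), which vanish when $I=I'$.

*Step 3: chords joining two given arcs.* Let $\gamma_1,\dots,\gamma_k$ be the chords joining distinct arcs $I$ and $I'$, in either direction, ordered along $I$. Denote their endpoints by $P_j\in I$ and $Q_j\in I'$, and put $v_j:=F_1(P_j)$ and $\omega_j:=\omega(\gamma_j)$. Any chord between $\gamma_j$ and $\gamma_{j+1}$ has both ends in $I$ or both in $I'$. So an even number of endpoints separate $P_j$ from $P_{j+1}$, and the directions of the $\gamma_j$ alternate. We must bound
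$$T:=|x_{I'}-x_I|\,\Big|\sum_j(-1)^jh(v_j)\Big|.$$

Suppose that one of the two arcs is inactive. If $h(v_j)\ne0$, then $|v_j|\le\rho$ and $|F_1(Q_j)|>4\rho$, so $\omega_j\ge\log(5/2)$. Hence $T\le Cr\sum_j\omega_j$.

Now suppose that both arcs are active. Let $\varepsilon_j$ be the sum of the lengths of the subarcs $P_jP_{j+1}\subset I$ and $Q_jQ_{j+1}\subset I'$, so that $\sum_j\varepsilon_j\le2\lambda$. We claim that
$$|x_{I'}-x_I|\,|h(v_j)-h(v_{j+1})|\le C\lambda\varepsilon_j/\rho+Cr(\omega_j+\omega_{j+1}).\tag{3.6}$$
This is clear if $\omega_j+\omega_{j+1}>1$ or if both values of $h$ vanish. Otherwise, by symmetry, let $|v_j|\le\rho$, and put $R:=\rho+|v_{j+1}|$. Considering the cases $|v_{j+1}|\le2\rho$ and $|v_{j+1}|>2\rho$ gives
$$|h(v_j)-h(v_{j+1})|\le3|v_j-v_{j+1}|/R.\tag{3.7}$$

For $i=j,j+1$, the function $\log(\rho+|F_1|)$ varies by at most $1$ on $\gamma_i$. The variation of $F_1$ on $\gamma_i$ is therefore at most $CR\omega_i$. The function $\hat g:=g-ct$ satisfies $d\hat g=F_1\,dx$ along $\gamma_i$. With $\Delta_i:=x(Q_i)-x(P_i)$, it follows that
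$$\hat g(Q_i)-\hat g(P_i)=v_i\Delta_i+O(rR\omega_i).$$
Since $\|\nabla\hat g\|\le7\lambda$ on active arcs, subtraction gives
$$|v_j\Delta_j-v_{j+1}\Delta_{j+1}|\le C\lambda\varepsilon_j+CrR(\omega_j+\omega_{j+1}).$$
Moreover,
$$(v_j-v_{j+1})(x_{I'}-x_I)=(v_j\Delta_j-v_{j+1}\Delta_{j+1})+v_j(\Delta_{j+1}-\Delta_j)+(v_j-v_{j+1})(x_{I'}-x_I-\Delta_{j+1}).$$
The last two terms are bounded by $\rho\varepsilon_j$ and $2\lambda\varepsilon_j$. Together with (3.7), this proves (3.6).

Pairing consecutive chords, with at most one left over, and using $\lambda^2/\rho=r$, we obtain $T\le Cr(1+\sum_j\omega_j)$. Finally, chords do not cross, so the pairs of active arcs joined by a chord are the edges of a simple outerplanar graph on $\nu$ vertices. There are at most $2\nu$ such pairs, and (3.4) follows. ∎

Combining the last two lemmas gives the required bound.

**Proposition 3.5.** *Under (3.1), $m(\rho,a)=O(\rho^{-\mu})$ for all $\mu>b$ and $a<1$.*

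*Proof.* The bound is trivial for $\mu\ge2$. Suppose that it holds for some $\mu\in(b,2]$ and all $a<1$. Put $\eta:=(\mu-b)/2\in(0,1)$. It is enough to prove the bound with $\mu-\eta=b+\eta$ in place of $\mu$, since this step can be iterated.

Fix $a<a_1<a_2<1$ and a smooth $\zeta:D\to[0,1]$ that equals $1$ on $D_a$ and has support in $D_{a_1}$. Let $\chi\ge0$ be smooth, equal to $1$ on $\overline{B(0,1/4)}$ and supported in $B(0,1/2)$. Put
$$\chi_\rho(u):=\rho^{-2}\chi(u/\rho),\qquad s(\rho):=\int\zeta\,\chi_\rho(F)\,J.$$
The field $V(u):=u\int_1^2\tau^{-3}\chi(u/\tau)\,d\tau$ is supported in $B(0,1)$, and $V_\rho(u):=\rho^{-1}V(u/\rho)$ satisfies $\operatorname{div}V_\rho=\chi_\rho-\chi_{2\rho}$.

Take $\rho$ so small that $r:=\rho^\eta<a_2-a_1$, and let $\zeta_r(z)$ be the mean of $\zeta$ over $B(z,r)$. Since $|\zeta-\zeta_r|\le Cr$, the Piola identity gives
$$s(\rho)-s(2\rho)=-\int\big\langle\nabla\zeta_r,\operatorname{adj}(\nabla^2g)V_\rho(F)\big\rangle+O\big(r\,m(\rho,a_2)\big).$$
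Each entry of $\nabla^2g$ is the integral of $\partial_e^2g$ over unit vectors $e$ against a fixed bounded weight. The last integral is therefore a finite sum of integrals in $e$, with bounded weights, of expressions
$$\frac1{\rho r^2}\int\partial_i\zeta(y)\Big(\int_{B(y,r)}H(F)\,\partial_e^2g\Big)dy,$$
where $H$ is as in Lemma 3.4.

We apply that lemma and use two elementary facts. First, $\int\mathcal H^1(\partial B(y,r)\cap Y)\,dy=2\pi r|Y|$. Second, the unit vectors $e$ with $|\langle u,e\rangle|\le2\rho$ form a set of measure at most $C\rho/(\rho+\|u\|)$. We obtain
$$|s(\rho)-s(2\rho)|\le C\frac{|Y(6\rho,a_2)|}{\sqrt{r\rho}}+Cr\int_{D_{a_2}}\frac{|J|}{(\rho+\|F\|)^2}.$$
The integral on the right is at most $C\sum_{k\ge0}m(2^k\rho,a_2)=O(\rho^{-\mu})$. The right side is thus $O(\rho^{-b-\eta/2}+\rho^{\eta-\mu})=O(\rho^{-b-\eta})$. Summation over dyadic scales gives $s(\rho)=O(\rho^{-b-\eta})$. Since $|J|=2J^+-J$, Lemma 3.3 now yields $m(\rho/4,a)=O(\rho^{-b-\eta})$. ∎

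We return to the function $f$.

**Theorem 3.6.** *Let $f:\mathbb R^2\to\overline{\mathbb R}$ be proper, lower semicontinuous, and prox-regular and subdifferentially continuous at $(\bar x,0)\in\operatorname{gph}\partial f$. Let $\partial f$ be metrically $\psi$-regular at $(\bar x,0)$, where $\psi$ is continuous and admissible. Assume one of the following:*

(a) *the stationary set is $q$-stable at $\bar x$ for some $q<4$;*

(b) *$\psi(t)=t^q$ with $1\le q<q_*$, and $S(0)$ has upper box dimension at most $1$ in a neighbourhood of $\bar x$.*

*Then $\bar x$ is isolated in $S(0)$. If $\bar x$ is also a local minimizer, then $\partial f$ is strongly metrically $\psi$-regular and locally monotone at $(\bar x,0)$, and $f$ has $\varphi$-SLWP at $\bar x$ with $\varphi(t):=\int_0^t\psi(s)\,ds$.*

*Proof.* Take $g$ from Lemma 2.3 and put $F:=\nabla g$. For $z$ near $\bar x$, $u:=F(z)$ and small $v$, the point $x:=z-\sigma u$ belongs to $S(u)$. By (2.1) and Lemma 2.3,
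$$\psi\big(\kappa\,d(x,S(v))\big)\le\tau\|u-v\|,\qquad d(z,F^{-1}(v))\le d(x,S(v))+\sigma\|u-v\|.$$
Hence $F$ is open near $\bar x$ and inherits the distance estimate assumed in (a) or (b). Also $F^{-1}(0)=S(0)$ near $\bar x$. After translation and scaling, we may assume that $\bar x=0$, that $F$ is open and 1-Lipschitz near $\overline D$, and that these local properties hold throughout $D$.

*Isolation under* (a). We may assume that $2\le q<4$. There is $L\ge1$ such that, for small $\rho$ and $\delta:=L\rho^{1/q}$,
$$F(B(z,\delta))\supset B(0,\rho)\qquad\forall z\in Z_\rho .$$
Fix $a<a'<1$, and let $M$ be the cardinality of a maximal $2\delta$-separated subset of $Z_\rho\cap D_a$. For small $\rho$, the area formula gives $\pi M\le m(\rho,a')$. Since $\sqrt\rho\le\delta$,
$$|Y(\rho,a)|\le CM\delta^2\le C\rho^{2/q}m(\rho,a').\tag{3.8}$$

Let $\mu_0$ be the infimum of the $\mu>0$ such that $m(\rho,a)=O(\rho^{-\mu})$ for all $a<1$. By (3.8), hypothesis (3.1) holds for every positive $b>\mu_0-(2/q-1/2)$. Since $2/q>1/2$, Proposition 3.5 forces $\mu_0=0$.

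Consequently $M=O(\delta^{-\varepsilon})$ for every $\varepsilon>0$. Each set $D_a\cap F^{-1}(0)$ thus has box dimension zero, so $D\cap F^{-1}(0)$ is totally disconnected. By Lemma 3.1(iii), $0\notin E$.

*Isolation under* (b). For $z\in D$ and small $v$,
$$d(z,F^{-1}(v))\le L\|F(z)-v\|^{1/q}.\tag{3.9}$$
In this inequality we may assume that $4\le q<q_*$. Then $q^2-5q+2<0$, so we can choose
$$0\le\frac12-\frac1q<b<\mu<\alpha<\frac1{q-1}.$$
For small $\rho$, the set $Y(\rho,a)$ lies within $C\rho^{1/q}$ of $D\cap F^{-1}(0)$. The dimension assumption therefore gives (3.1). By Proposition 3.5, for each small $\rho$ there is $u_0\in B(0,\rho)$ on a good line with
$$N_0:=N(u_0,D_{3/4})\le C\rho^{-\mu}.$$

We transfer this bound from $u_0$ to $0$. Put $\delta:=\rho^\alpha$ and $\eta:=\frac12(\delta/L)^q$. Choose points $u_0,u_1,\dots,u_k=0$ in $B(0,2\rho)$, all but the last on good lines, with $\|u_{i+1}-u_i\|<\eta$ and $k\le2+2\rho/\eta$. Starting with $a_0:=3/4$, we define radii $a_i$ and counts $N_i:=N(u_i,D_{a_i})$.

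Let $j_i$ be the least integer $j\ge0$ for which the annulus
$$\{z:\ a_i-2\delta(j+1)\le\|z\|<a_i-2\delta j\}$$
misses $F^{-1}(u_i)$. Then $j_i\le N_i$. Put $a_{i+1}:=a_i-2\delta j_i-\delta$. The circle of radius $a_{i+1}$ is at distance at least $\delta$ from $F^{-1}(u_i)$, so $\|F-u_i\|\ge2\eta$ on it by (3.9). Lemma 3.1(ii), applied to the square of side $2\eta$ centred at $u_i$, gives
$$N_{i+1}\le N(u_i,D_{a_{i+1}})\le N_i-j_i.$$
At every stage, the total decrease of the radius is therefore at most
$$2\delta N_0+k\delta=O\big(\rho^{\alpha-\mu}+\rho^{1-\alpha(q-1)}\big).$$
For small $\rho$ this is less than $1/4$. The construction then reaches $u_k=0$ with $a_k>1/2$. Hence $N(0,D_{1/2})\le N_0<\infty$, and again $0\notin E$.

*The case of a minimizer.* Choose the radius in Lemma 2.3 so that $\bar x$ minimizes $f$ on the corresponding ball. Then $0$ minimizes $g$, and it is a strict local minimizer because it is an isolated critical point.

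Let $B$ be a small disc centred at $0$ and contained in $D\setminus E$. For every small $u$, the function $g_u$ has a local minimizer in $B$. Since $F$ is Lipschitz, it maps null sets and the set $\{J=0\}$ to null sets. Thus $\nabla^2g$ is positive definite on a subset of $B$ of positive measure. By Lemma 3.2(iii), $F$ is injective on $B$.

Lemma 2.3 and (2.1) now show that $\partial f$ is strongly metrically $\psi$-regular at $(\bar x,0)$, and Lemma 2.2 gives $\varphi$-SLWP. The minimizer $\Theta(u)$ in (1.1) tends to $\bar x$ as $u\to0$, so it is the unique point of $S(u)$ near $\bar x$. Adding the inequalities that express the minimality of $\Theta(u)$ and $\Theta(v)$ gives $\langle u-v,\Theta(u)-\Theta(v)\rangle\ge0$. ∎

In particular, at a minimizer covered by Theorem 3.6, condition (1.2) holds automatically. The next proposition shows that this is no longer so at the two critical exponents.

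**Proposition 3.7.** *Let $\beta\ge1$, $p\ge2\beta+2$ and $q:=\max\{p,\,1+p/\beta\}$. Define*
$$f(x,t):=|t|^p\big(3+e^x\cos|t|^{-\beta}\big)\quad(t\ne0),\qquad f(x,0):=0.$$
*Near the origin, $f$ is $C^{1,1}$ and its stationary set is the axis $\{t=0\}$, which consists of local minimizers. The gradient is metrically $q$-regular at $(0,0)$, and the stationary set is $p$-stable at $0$. For no admissible $\varphi$ does $f$ have $\varphi$-SLWP at $0$.*

*Proof.* Near the origin, derivatives of order $j$ are $O(|t|^{p-j(\beta+1)})$, so $f$ is $C^{1,1}$. Since $f\ge0$ for $|x|\le1$, the points $(x,0)$ with $|x|<1$ are non-strict local minimizers. This rules out (1.1).

By symmetry it suffices to estimate distances from points with $t\ge0$. Throughout, the base point has $|x_0|\le1/2$ and a small second coordinate. Write $F:=\nabla f$, identify $\mathbb R^2$ with $\mathbb C$, and for $t>0$ put
$$\theta:=t^{-\beta},\qquad T_t:=\operatorname{diag}(t^p,\beta t^{p-\beta-1}),\qquad\|v\|_t:=\|T_t^{-1}v\|.$$
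Differentiation gives
$$F(x,t)=T_t\Big(e^{x+i\theta}+\frac{ip}{\beta\theta}(3+e^x\cos\theta)\Big).\tag{3.10}$$
Thus $\|F(x,t)\|_t=e^x+O(t^\beta)$. Also $\|v\|_t\le t^{-p}\|v\|$ for $t\le1$, and
$$-p\le\frac{d\log\|v\|_t}{d\log t}\le-2\qquad(v\ne0).\tag{3.11}$$
In particular, near the origin,
$$\|F(x,t)\|\ge|t|^p/2,\tag{3.12}$$
which identifies the stationary set.

We need two estimates. First, let $t_0>0$ and $\theta_0:=t_0^{-\beta}$. In the variables $(x,\theta)$, on the unit disc about $(x_0,\theta_0)$, the map $T_{t_0}^{-1}F$ differs from $e^{x+i\theta}$ by $O(1/\theta_0)$ in $C^1$. The inverse function theorem therefore applies with uniform constants. Since $|dt/d\theta|\le1$, there are $c,C>0$ such that
$$d\big((x_0,t_0),F^{-1}(v)\big)\le C\|v-F(x_0,t_0)\|_{t_0}\quad\text{whenever }\|v-F(x_0,t_0)\|_{t_0}\le c.\tag{3.13}$$

Second, for $v\ne0$ let $t_1$ be the unique solution of $\|v\|_{t_1}=e^{x_0}$. If $t_1$ is small, then
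$$d\big((x_0,t_1),F^{-1}(v)\big)\le Ct_1^\beta.\tag{3.14}$$
Indeed, choose $\theta_2\in[t_1^{-\beta},t_1^{-\beta}+2\pi)$ with $T_{t_1}^{-1}v=e^{x_0+i\theta_2}$, and put $t_2:=\theta_2^{-1/\beta}$. Then $t_2/t_1=1+O(t_1^\beta)$. By (3.10), $\|v-F(x_0,t_2)\|_{t_2}=O(t_1^\beta)$, and (3.13) at $(x_0,t_2)$ gives (3.14).

Now let $z=(x_0,t_0)$ and $v$ be small, with $t_0\ge0$ and $\eta:=\|v-F(z)\|>0$. Put $\Delta:=d(z,F^{-1}(v))$ and fix a small constant $c_1>0$.

*Case 1: $\eta\le t_0^{p+\beta}$.* By (3.13), $\Delta\le C\eta t_0^{-p}\le C\eta^{\beta/(p+\beta)}$.

*Case 2: $t_0^{p+\beta}<\eta\le c_1t_0^p$.* Put $s:=\eta t_0^{-p}\in(t_0^\beta,c_1]$. Then $\|v\|_{t_0}=e^{x_0}+O(s)$. Hence $v\ne0$, and $|t_1-t_0|\le Cst_0$ by (3.11). From (3.14),
$$\Delta\le C(st_0+t_0^\beta)\le C\big(\eta^{1/p}+\eta^{\beta/(p+\beta)}\big).$$

*Case 3: $\eta>c_1t_0^p$.* Here $t_0\le C\eta^{1/p}$. If $v=0$, then $\Delta\le t_0$. Otherwise take $t:=K\eta^{1/p}$ with $K$ a large constant. By (3.11),
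$$\|v\|_t\le\|F(z)\|_t+\eta t^{-p}\le C(t_0/t)^2+K^{-p}<e^{x_0}.$$
Hence $t_1\le K\eta^{1/p}$, and (3.14) gives $\Delta\le t_0+t_1+Ct_1^\beta\le C\eta^{1/p}$.

In all cases $\Delta\le C\eta^{1/q}$, which is metric $q$-regularity. Finally, Case 3 with $t_0=0$ gives $d((x_0,0),F^{-1}(v))\le C\|v\|^{1/p}$. Together with (3.12), this proves $p$-stability. ∎

The choice $\beta=1$, $p=4$ gives a metrically $5$-regular gradient with a $4$-stable stationary set. The choice $\beta=(1+\sqrt{17})/4$, $p=2\beta+2$ gives $p=1+p/\beta=q_*$. Functions of class $C^{1,1}$ are prox-regular and subdifferentially continuous, and both regularity properties weaken as the exponent grows. We therefore obtain the following.

**Corollary 3.8.** *Let $q\ge1$. Consider all proper lower semicontinuous $f$ on $\mathbb R^2$ with a local minimizer $\bar x$ such that $f$ is prox-regular and subdifferentially continuous at $(\bar x,0)$.*

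(i) *Among those for which $\partial f$ is metrically $\psi$-regular at $(\bar x,0)$ for some continuous admissible $\psi$, $q$-stability always implies stable local well-posedness at $\bar x$ if and only if $q<4$.*

(ii) *Among those whose stationary set has upper box dimension at most $1$ near $\bar x$, metric $q$-regularity of $\partial f$ at $(\bar x,0)$ always implies stable local well-posedness at $\bar x$ if and only if $q<(5+\sqrt{17})/2$.*

Adding $\|y\|^2$ with $y\in\mathbb R^{n-2}$ carries the examples to every dimension $n\ge2$. They are of class $C^k$ when $p>k(\beta+1)$, so no fixed finite smoothness can replace (1.2) for all Hölder rates.

Two cases are not decided here. In the plane, we do not know whether metric $q$-regularity with $4\le q<q_*$ suffices when the stationary set has upper box dimension greater than one. For $n\ge3$ we obtain only the counterexamples, which do not affect the original conjecture of [4].

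## References

[1] J. M. Ball, *Strict convexity, strong ellipticity, and regularity in the calculus of variations*, Math. Proc. Cambridge Philos. Soc. **87** (1980), 501–513.

[2] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. **9** (1999), 1092–1127; numbering as in arXiv:math/9711206.

[3] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim. **23** (2013), 256–267.

[4] D. Drusvyatskiy, B. S. Mordukhovich and T. T. A. Nghia, *Second-order growth, tilt stability, and metric regularity of the subdifferential*, J. Convex Anal. **21** (2014), 1165–1192.

[5] A. Guerra and R. Tione, *Constancy of the index for gradient mappings*, arXiv:2506.03906.

[6] T. Iwaniec and V. Šverák, *On mappings with integrable dilatation*, Proc. Amer. Math. Soc. **118** (1993), 181–188.

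[7] W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, *Uniform quotient mappings of the plane*, Michigan Math. J. **47** (2000), 15–31.

[8] R. Luisto and P. Pankka, *Stoïlow's theorem revisited*, Expo. Math. **38** (2020), 303–318.

[9] D. Ntalampekos, *Monotone Sobolev functions in planar domains: level sets and smooth approximation*, Arch. Ration. Mech. Anal. **238** (2020), 1199–1230.

[10] W. Ouyang and A. Milzarek, *From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials*, arXiv:2611.17164.

[11] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim. **8** (1998), 287–299.

[12] R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] X. Y. Zheng and J. Zhu, *Stable well-posedness and tilt stability with respect to admissible functions*, ESAIM Control Optim. Calc. Var. **23** (2017), 1397–1418.

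[14] X. Y. Zheng, J. Zhu and K. F. Ng, *Second order sufficient conditions for stable well-posedness of φ-prox-regular functions*, Pure Appl. Funct. Anal. **4** (2019), 137–150.
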